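# Conditionally Tight Lower Bounds for Testing Local Uniqueness in Quadratic Programs and Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian characterized a locally unique solution of a linear complementarity problem of order $N$ by at most $2^N$ linear systems. We show that, even for symmetric matrices, a test running in time $(2-\varepsilon)^N$ would beat exhaustive search by an exponential factor for CNF satisfiability with $n$ variables and $n^a$ clauses of unrestricted width, for every $a<2$. For $a<3/2$ the same holds for the sufficient conditions of Murty, Robinson and Kojima, and so for recognizing P-matrices, even among positive semidefinite matrices. For quadratic forms on the nonnegative orthant that are given as a positive semidefinite plus a nonnegative matrix, the optimal base in the same conditional sense ($a<2$) is $3^{1/3}$.

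## 1. Introduction

Mangasarian [13] showed that McCormick's second order conditions characterize the locally unique solutions of a quadratic program. From this he derived a criterion for the linear complementarity problem [13, Theorem 3.5], with one linear system for each partition of the set of degenerate indices. His sufficient conditions, like those of Murty, Robinson and Kojima discussed there, involve one determinant for each such partition or more. We ask how much of this enumeration any other test could avoid.

Hardness in the sense of NP is known for solvability [5], vanishing principal minors [3], P-matrices [6], copositivity [15], and other matrix classes, including the class $R_0$ that governs local uniqueness [18]; see also [12]. These results do not determine the base of the exponential. Chung's reduction [5], for instance, barely increases the dimension, but it starts from subset sum, which can be solved in about $2^{n/2}$ steps. On the algorithmic side, the P-matrix test of [17] takes $O(2^N)$ operations.

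Lower bounds on a base have usually been derived from the strong exponential time hypothesis for formulas of bounded width. Recent preprints give subexponential algorithms for such formulas (see [2,22]), so we do not use that hypothesis. We start from formulas with a polynomially superlinear number of clauses. For $a>1$ consider the statement

> **H(a):** For no $\varepsilon>0$ can the satisfiability of formulas in conjunctive normal form (CNF) with $n$ variables and at most $n^a$ clauses, of any width, be decided in time $O((2-\varepsilon)^n)$.

Schuler's algorithm [16] takes time $2^{n-\Omega(n/\log n)}$ on these formulas. The new bound $2^{O(L/\sqrt{\log L})}$ for formulas of length $L$, reported in [2], gives nothing when $L\ge n^a$. We know of no algorithm that contradicts H(a) for any $a>1$. However, H(a) is a stronger assumption than the hypothesis of Cygan et al. [7], which does not restrict the number of clauses and which remains open [2]. Our reductions are unconditional, and our lower bounds depend on H(a).

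If H(a) holds for some $a<2$, we prove the following.

- The base 2 in Mangasarian's criterion is optimal, even for symmetric matrices (Corollary 4.3).
- The base 2 is optimal for deciding solvability of the linear complementarity problem (Corollary 4.4).
- The optimal base for McCormick's conditions is $3^{1/3}$ when the form on the orthant is given as a positive semidefinite plus a nonnegative matrix (Theorem 3.1).

If H(a) holds for some $a<3/2$, the base 2 is also optimal for the determinantal sufficient conditions, even for monotone problems (Corollary 5.2). We do not determine the base for general quadratic programs.

The difficulty is that a matrix of order $n+o(n)$ has no room for an index per clause, so all clauses must share the indices that hold the variables. Theorem 2.2 routes them through one linear network and separates them again among the digits of a single number.

Several ingredients are borrowed. Sums over paths were expressed by linear algebra in [19]. Behrend's average-free sets were used for tight subset sum bounds in [1]. Guessing a number that encodes many tests occurs in [4]. The width reduction is Schuler's [16].

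Throughout, "time $\gamma^N$" allows a factor polynomial in the bit length of the rational input. Formulas are in CNF, and logarithms are to base 2. Asymptotic notation refers to $n\to\infty$ with all constants fixed.

## 2. Encoding Satisfiability by Homogeneous Linear Equations

We first record Behrend's construction in the range that we need.

**2.1 Lemma** (Average-free sets) *Let $k=O(\log n)$ and $1\le\chi\le n^{O(1)}$. In polynomial time one can find an integer $H\le\chi n^{o(1)}$ and distinct integers $b_1,\dots,b_\chi$ in $[0,H)$ with the following property. For $j\le k$, a sum of $j$ of them, with repetitions allowed, equals $jb_\theta$ only if every summand is $b_\theta$.*

**Proof** Put $h=\lceil\sqrt{\log n}\,\rceil+2$ and $d=\lceil(h\chi)^{1/(h-2)}\rceil$. The vectors in $\{0,\dots,d-1\}^h$ have at most $hd^2$ different lengths. Hence some sphere about the origin contains at least $d^{h-2}/h\ge\chi$ of them.

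Read $\chi$ such vectors as integers in base $kd$. Adding at most $k$ of these integers causes no carries, so the property follows from the strict convexity of the ball. Finally,
$$H=(kd)^h\le(2k)^h(h\chi)^{1+2/(h-2)}=\chi n^{o(1)}.\qquad\square$$

A *block* is a finite set $R$ of rational vectors together with a linear function $\alpha$ that equals 1 on $R$. A *label* of the block is a linear function that takes only the values 0 and 1 on $R$.

Given blocks $R_1,\dots,R_\nu$, a *rule* is a nonempty list of labels that belong to distinct blocks. A *choice* $r\in R_1\times\dots\times R_\nu$ *violates* a rule if all labels of the rule equal 1 at $r$. A choice that violates none of the given rules is *admissible*.

A vector $z=(z_1,\dots,z_\nu)$ is *conforming* if $z_i=u_ir_i$ for some choice $r$ and some real numbers $u_i$. We call $u_i=\alpha_i(z_i)$ the *amplitude* of block $i$.

**2.2 Theorem** (Replacement of rules by linear equations) *Let $\nu\le n^{O(1)}$ blocks be given, with rules of at most $k=O(\log n)$ labels each. Suppose that each block occurs in at most $c$ rules, where $1\le c\le n$. Let $R_0$ be a block with a label $\ell_0$ that takes both values. In polynomial time one can append $p$ copies of $R_0$ and compute an integer matrix $A$ as in either of the following statements.*

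*(a) Here $p\le cn^{o(1)}$, and $A$ acts on vectors $v=(z,t,s,s')$ with $t,s,s'$ scalars. If an admissible choice exists, then $Av=0$ for some $v$ with $z$ conforming, all amplitudes positive, $t=1$ and $s,s'\ge0$. Conversely, suppose that $Av=0$, $v\neq0$, $z$ is conforming and $t,s,s'\ge0$. Then $t>0$ and the choice underlying $z$ is admissible.*

*(b) Suppose that the blocks are divided into $\Lambda$ classes and that no rule uses two blocks of one class. Then $p\le c\Lambda n^{o(1)}$, and $A$ acts on vectors $v=(z,t)$. An admissible choice exists if and only if $Av=0$ for some $v\ne0$ with $z$ conforming.*

**Proof** *The network.* Order the blocks, listing them class by class in case (b). Color the rules greedily so that rules with a common block have different colors. Split each color according to the length of the rule. This uses $\chi\le k^2c$ colors, and all rules of color $\theta$ have the same length $k_\theta$. With the integers of Lemma 2.1 define
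$$e_\theta=kH+b_\theta,\qquad E=k(k+1)H,\qquad \beta=\lceil\log(4\nu c^{k+1})\rceil,\qquad B=2^\beta .$$

Form an acyclic multigraph whose nodes are the blocks and a sink. A rule of color $\theta$ on the blocks $i_1<\dots<i_j$ contributes the $j$ arcs
$$i_1\to i_2\to\dots\to i_j\to\text{sink}.$$
Each of these arcs $f$ has *exponent* $e(f)=e_\theta$. It carries the label $\ell_f$ that the rule has at the tail of $f$. Impose the equations
$$\alpha_i(z_i)=t+\sum_{f:\,h\to i}B^{-e(f)}\ell_f(z_h),\qquad i=1,\dots,\nu, \tag{2.1}$$
and define
$$\varphi(z)=\sum_{f:\,h\to\text{sink}}B^{-e(f)}\ell_f(z_h).$$

By a *path* we mean a directed path from any block to the sink. Its exponent is the sum of the exponents of its arcs. It is *open* for $r$ if all its labels equal 1 at $r$. Let $N_e(r)$ be the number of open paths of exponent $e$.

If $z_i=u_ir_i$, then (2.1) is a triangular system for the amplitudes. Its unique solution makes each $u_i$ a positive multiple of $t$. Successive substitution gives
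$$\varphi(z)=t\,\Phi(r),\qquad \Phi(r)=\sum_eN_e(r)B^{-e}. \tag{2.2}$$

*The digits of $\Phi$.* Each block has at most $c$ outgoing arcs, so at most $\nu c^j$ paths have $j$ arcs. For $j\le k$ their exponents lie in $[jkH,(j+1)kH)$. For $j>k$ their exponents are at least $jkH\ge E$.

An exponent $e<E$ therefore determines the number of arcs, and $N_e\le\nu c^k<B$. Moreover
$$\sum_{e\ge E}N_eB^{-e}\le\sum_{j>k}\nu c^jB^{-jkH}\le2\nu c^{k+1}B^{-E}\le\tfrac12B^{-(E-1)}. \tag{2.3}$$
Thus $0\le\Phi<1$, and $N_1,\dots,N_{E-1}$ are the first $E-1$ digits of $\Phi$ in base $B$.

Consider a path of exponent $k_\theta e_\theta$, a number less than $E$. The path has $k_\theta$ arcs, and by Lemma 2.1 they all have color $\theta$. Consecutive arcs of equal color come from rules with a common block, hence from the same rule. So the path is the whole path of one rule of color $\theta$. Conversely, the whole path of each such rule has this exponent. It follows that
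$$N_{k_\theta e_\theta}(r)=\text{the number of rules of color }\theta\text{ that }r\text{ violates}.$$
Let $Z$ be the set of binary positions that make up the base $B$ digits in the places $k_\theta e_\theta$, $\theta=1,\dots,\chi$. We have shown that
$$r\text{ is admissible}\iff\text{the binary digits of }\Phi(r)\text{ vanish on }Z. \tag{2.4}$$

*Case (a).* Put $p=\beta(E-1)\le cn^{o(1)}$. Append $p$ copies of $R_0$, with vectors $z_{\nu+1},\dots,z_{\nu+p}$, and add to (2.1) the equations
$$\begin{aligned}
\alpha_0(z_{\nu+j})&=t,\qquad j=1,\dots,p,\\
\varphi(z)&=\sum_{j\le p,\ j\notin Z}2^{-j}\ell_0(z_{\nu+j})+s,\\
s+s'&=2^{-p-1}t.
\end{aligned} \tag{2.5}$$
Clearing denominators gives $A$, whose entries have polynomial bit length.

If $r$ is admissible, take $t=1$ and solve (2.1) for the amplitudes. Let $\ell_0(z_{\nu+j})$ be the $j$th binary digit of $\Phi(r)$. By (2.3) and (2.4), the system (2.5) then holds with $s,s'\ge0$.

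For the converse, $t=0$ would force $z=0$ and $s=s'=0$, so $t>0$. By (2.2) and (2.5),
$$\Phi(r)=\sum_{j\le p,\ j\notin Z}2^{-j}\xi_j+\frac st,\qquad \xi_j\in\{0,1\},\qquad 0\le \frac st<2^{-p}.$$
Hence $r$ is admissible by (2.4).

*Case (b).* Every path now has at most $\Lambda$ arcs. Put $p=\beta\Lambda(k+1)H\le c\Lambda n^{o(1)}$. Then $\Phi(r)$ is a multiple of $2^{-p}$ and $Z\subset\{1,\dots,p\}$. Use (2.5) without $s$, $s'$ and the last equation. A nonzero conforming solution has $t\ne0$, and the same argument applies with remainder zero. $\square$

Two standard transformations prepare a formula for this theorem. We assume that no clause mentions a variable twice. Formulas with an empty clause or with no clauses are decided directly.

**2.3 Lemma** (Limiting occurrences) *Let a formula have $n'\le n$ variables and at most $n^a$ clauses of width at most $k$, where $2\le k=O(\log n)$. In polynomial time one can find an equisatisfiable formula of width at most $k$ with $n'+o(n)$ variables, each of which occurs in at most $n^{a-1+o(1)}$ clauses.*

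**Proof** Let $c_0=\lceil n^{a-1}\log^2n\rceil$. Replace a variable with $d>c_0$ occurrences by $\lceil d/c_0\rceil$ copies, each used at most $c_0$ times. Force the copies to agree by a cycle of implications. This adds at most $kn^a/c_0=o(n)$ variables, and every variable then occurs at most $c_0+2$ times. $\square$

**2.4 Lemma** (Limiting width; Schuler [16]) *Let $\gamma>1$ and $T\ge1$, and let $w$ be an integer with $\gamma^w\ge2(m+1)$. Suppose that for each $n'\le n$, formulas with $n'$ variables and at most $m$ clauses of width at most $w$ can be decided in time $\gamma^{n'}T$. Then all formulas with $n$ variables and at most $m$ clauses can be decided in time $\gamma^nT$.*

**Proof** While some clause has more than $w$ literals, branch on its first $w$ literals. In one branch replace the clause by their disjunction. In the other set them all false and simplify.

A sequence of branchings has at most $m$ steps of the first kind. So at most $\binom{m+j}{j}\le(m+1)^j$ leaves are reached by $j$ steps of the second kind. Each of these has at most $n-jw$ variables. Finally, $\sum_j(m+1)^j\gamma^{n-jw}\le2\gamma^n$. $\square$

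## 3. Testing Local Uniqueness for Quadratic Programs

Consider the program
$$\text{minimize } x^TQx\quad\text{subject to } x\ge0,\qquad Q=P+W, \tag{3.1}$$
where $P$ and $W$ are given symmetric matrices of order $N$, with $P$ positive semidefinite and $W$ entrywise nonnegative. The decomposition shows that the origin is a solution. By [13, Theorem 2.1] it is locally unique exactly when McCormick's condition holds, which here reads
$$x\ge0,\ x\ne0\ \Longrightarrow\ x^TQx>0. \tag{3.2}$$

**3.1 Theorem** (The base for McCormick's condition in (3.1)) *Condition (3.2) can be tested in time $3^{N/3}$. If H(a) holds for some $a<2$, it cannot be tested in time $\gamma^N$ for any $\gamma<3^{1/3}$.*

**Proof** (Upper bound) A vector $x\ge0$ satisfies $x^TQx=0$ if and only if $Px=0$ and $W_{ij}x_ix_j=0$ for all $i,j$. Delete the indices with $W_{ii}>0$, and join two remaining indices $i,j$ when $W_{ij}>0$. The support of such an $x$ lies in a maximal independent set of this graph.

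There are at most $3^{N/3}$ maximal independent sets [14], and they can be listed with polynomial delay [9]. For each of them, one linear program decides whether it supports a vector with $x\ge0$, $Px=0$ and $\sum_i x_i=1$.

(Lower bound) Suppose there is a test with $1<\gamma<3^{1/3}$, and fix $1<a<2$. Choose positive integers $b,q$ and a constant $\kappa>0$ such that
$$2^b\le3^q,\qquad \gamma_1:=\gamma^{3q/b}<2,\qquad a-1+\kappa q\log3<1 .$$

First take a formula with $n'\le n$ variables and at most $m=\lfloor n^a\rfloor$ clauses of width at most $k=\lfloor\kappa\log n\rfloor$. Apply Lemma 2.3 and divide the variables into groups of $b$, padding the last group. Represent each group by $q$ ternary digits through a fixed surjection $\{1,2,3\}^q\to\{0,1\}^b$.

Each digit is a block that consists of the three unit vectors of $\mathbb R^3$. Its function $\alpha$ is the sum of the coordinates, and its labels are the coordinates. For each clause, consider the digits of the groups that it meets, and introduce one rule for every assignment of these digits that falsifies the clause.

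An admissible choice exists exactly when the formula is satisfiable. Each rule has at most $qk$ labels, and each block occurs in at most
$$c=3^{qk}n^{a-1+o(1)}\le n^{1-\Omega(1)}$$
rules.

Apply Theorem 2.2(a), with $R_0$ another ternary block, and put $P=A^TA$. Let $W_{ij}=1$ when $i$ and $j$ are different coordinates of one block, and let $W_{ij}=0$ otherwise. For $v\ge0$ we have $v^TQv=0$ exactly when $Av=0$ and $z$ is conforming. Hence (3.2) fails exactly when the formula is satisfiable. Since $N\le3qn'/b+o(n)$, the formula is decided in time $\gamma_1^{n'}2^{o(n)}$.

Next allow clauses of width at most $w=\lceil2\log(2m+2)\rceil$. Distribute the variables independently at random among $\Gamma$ parts. The clauses contain at most $m2^w=n^{O(1)}$ sets of $k+1$ variables, and each such set falls inside one part with probability $\Gamma^{-k}$. For a large constant $\Gamma$, the expected number that do so is less than 1. The method of conditional expectations then finds, in polynomial time, a distribution for which none does.

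Keep the variables of the largest part and try all assignments of the others. Each remaining formula has width at most $k$. The total time is at most
$$2^{n'}(\gamma_1/2)^{n'/\Gamma}2^{o(n)}\le\gamma_2^{n'}2^{o(n)}$$
for a constant $\gamma_2\in[\sqrt2,2)$. Since $\gamma_2^w\ge2(m+1)$, Lemma 2.4 contradicts H(a). $\square$

## 4. Testing Local Uniqueness for the Linear Complementarity Problem

The linear complementarity problem is
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0. \tag{4.1}$$
For $q=0$ the solutions form a cone. The origin is then locally unique if and only if it is the only solution.

For a square matrix $M$ put
$$\mathcal C(M)=\{v\mid v_i(Mv)_i=0\text{ for all }i\}.$$
By considering the support of $v$, we see that $\mathcal C(M)\ne\{0\}$ if and only if some principal submatrix of $M$ is singular. The next lemma imposes linear equations on this set without increasing the order.

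**4.1 Lemma** (Exact penalty) *Let $M_0$ be a symmetric integer matrix of order $N$, and let $\mu\ge\max\{1,\|M_0\|\}$. Let $M=\rho M_0+A^TA$ with $\rho>\mu^N\|A\|^2$. Then $\mathcal C(M)=\mathcal C(M_0)\cap\ker A$.*

**Proof** Since $M=\rho M_0$ on $\ker A$, it suffices to show that $Av=0$ for every $v\in\mathcal C(M)$. Let $S$ be the support of $v$, and put $y=v_S$ and $T=(M_0)_{SS}$.

The product of the nonzero eigenvalues of $T$ is a nonzero integer, so each of them has absolute value at least $\mu^{-N}$. Hence $|y^TTy|\le\mu^N\|Ty\|^2$. From $\rho Ty=-(A^TAv)_S$ we obtain
$$\|Av\|^2=-\rho\,y^TTy\le\rho\mu^N\|Ty\|^2\le\frac{\mu^N\|A\|^2}{\rho}\|Av\|^2 .$$
Therefore $Av=0$. $\square$

We now need a block that holds $g$ Boolean variables in little more than $g$ coordinates. Let $h=\lceil\log(g+1)\rceil$ and define
$$\omega=(\underbrace{1,\dots,1}_{g},1,2,\dots,2^{h-1})^T,\qquad G=\omega\omega^T-g\,\mathrm{diag}(\omega),\qquad \alpha(y)=\frac{\omega^Ty}{g}. \tag{4.2}$$
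Then $(Gy)_i=g\omega_i(\alpha(y)-y_i)$. So $y\in\mathcal C(G)$ if and only if every $y_i$ is $0$ or $\alpha(y)$. Equivalently, $y$ is a multiple of a member of
$$R=\{r\in\{0,1\}^{g+h}\mid\omega^Tr=g\}.$$

Every assignment of the first $g$ coordinates extends to a member of $R$. The two literals of variable $i$ are the labels $y_i$ and $\alpha(y)-y_i$. Every nonnegative multiple $y$ of a member of $R$ satisfies $y\ge0$ and $Gy\ge0$.

**4.2 Theorem** (Embedding of a formula in a symmetric problem) *Let $1<a<2$. Given a formula with $n'\le n$ variables and at most $n^a$ clauses of width $O(\log n)$, one can compute in polynomial time a symmetric integer matrix $M$ of order at most $n'+o(n)$ with the following property. The origin is a locally unique solution of (4.1) with $q=0$ if and only if the formula is unsatisfiable.*

**Proof** Apply Lemma 2.3. Divide the variables greedily into $\Lambda\le n^{a-1+o(1)}$ classes so that no clause contains two variables of one class. Cut each class into groups of $\lceil\log n\rceil$ variables and at most one smaller group. There are $O(n/\log n)$ groups.

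Give each group the block (4.2), with $g$ the size of the group. Each block has $O(\log\log n)$ extra coordinates, so together the blocks have $n'+o(n)$ coordinates.

Turn each clause into the rule that lists the negations of its literals. These labels lie in distinct blocks, and the admissible choices correspond to the satisfying assignments. Each block occurs in at most $c\le n^{a-1+o(1)}$ rules. Apply Theorem 2.2(a), with $R_0$ the block (4.2) for $g=1$. This appends $p\le n^{a-1+o(1)}=o(n)$ blocks of order 2.

Let $M_0$ be block diagonal, with the matrices $G$ on the blocks and zeros on $t,s,s'$. Define $M$ by Lemma 4.1, with an integer $\rho$ of polynomial bit length.

A nonzero solution $v$ of (4.1) is nonnegative and lies in $\mathcal C(M)=\mathcal C(M_0)\cap\ker A$. Its part $z$ is therefore conforming. By Theorem 2.2(a), $t>0$ and the formula is satisfiable.

Conversely, if the formula is satisfiable, Theorem 2.2(a) gives a vector $v\in\mathcal C(M_0)\cap\ker A$ with positive amplitudes, $t=1$ and $s,s'\ge0$. Then $v\ge0$, $Mv=\rho M_0v\ge0$ and $v^TMv=0$. So $v$ is a nonzero solution of (4.1). $\square$

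**4.3 Corollary** (Conditional optimality of enumerating the partitions) *Let $\gamma>1$. Suppose that local uniqueness of a given solution of (4.1) can be tested in time $\gamma^N$ for symmetric $M$ of order $N$. Then for every $a<2$, formulas with $n$ variables and at most $n^a$ clauses can be decided in time $\gamma^{n+o(n)}$. In particular, if H(a) holds for some $a<2$, the least possible base is $\gamma=2$.*

**Proof** Combine Theorem 4.2 with Lemma 2.4, taking $w=\lceil\log(2n^a+2)/\log\gamma\rceil$. The base 2 is attained by solving the linear systems of [13, Theorem 3.5]. $\square$

For symmetric $M$, problem (4.1) is the Karush–Kuhn–Tucker system of a quadratic program on the orthant. The corollary therefore also gives the base for testing whether a stationary point of such a program is isolated.

**4.4 Corollary** (Solvability) *If H(a) holds for some $a<2$, then solvability of (4.1) for general $M$ cannot be decided in time $\gamma^N$ for any $\gamma<2$.*

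**Proof** In Theorem 4.2 the formula is satisfiable exactly when there is a solution $v$ with $t=1$. Substitute $t=1$ and remove that index. Add two indices with zero columns, whose affine functions are $(Mv)_t$ and $-(Mv)_t$. They impose $(Mv)_t=0$ and nothing else. The new problem has order $N+1$ and is solvable exactly when the formula is satisfiable. Now apply Lemma 2.4. $\square$

Some restriction on the number of clauses is unavoidable for embeddings of this kind. In Theorem 4.2, the satisfying assignments are obtained by restricting the partitions that fail Mangasarian's test to $n'$ of the indices. For $q=0$ the failing partitions are determined by the signs of the minors of $M$. These are at most $4^N$ polynomials of degree at most $N$ in $N^2$ variables, so they have $2^{O(N^3)}$ sign patterns [20]. But the subsets of a fixed list of $\lfloor n^a\rfloor$ monotone clauses of equal width define $2^{\lfloor n^a\rfloor}$ different solution sets. Hence no embedding with this property and $N=O(n)$ exists for $a>3$. We leave the range $2\le a\le3$ open.

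## 5. Testing the Sufficient Conditions for Linear and Nonlinear Complementarity Problems

Take again $q=0$ and the solution $x=0$. The hypotheses of [13, Corollaries 3.4, 3.6 and 3.7], the first of which is Murty's, then say that all principal minors of $M$ are nonzero. Robinson's strong regularity condition [21] and Kojima's condition [11], as stated in [13], say that all these minors are positive, that is, $M$ is a P-matrix.

Call $M$ positive semidefinite if $v^TMv\ge0$ for all $v$, without requiring symmetry. The principal minors of such a matrix are nonnegative, so all the conditions above coincide for it.

We use a skew symmetric block. Let $G$ have order $g+1$ and entries $G_{ij}=\operatorname{sign}(j-i)$, and put
$$\sigma_i(y)=\sum_{j>i}y_j-\sum_{j\le i}y_j,\qquad i=0,\dots,g+1 .$$
Then $\sigma_{g+1}=-\sigma_0$, and
$$y_i=\tfrac12(\sigma_{i-1}-\sigma_i),\qquad (Gy)_i=\tfrac12(\sigma_{i-1}+\sigma_i).$$
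Thus $\sigma_0,\dots,\sigma_g$ are linear coordinates, and $y_i(Gy)_i=\frac14(\sigma_{i-1}^2-\sigma_i^2)$. It follows that $\mathcal C(G)$ consists of the multiples of the members of
$$R=\{y\mid\sigma_0=1,\ \sigma_i=\pm1\text{ for }1\le i\le g\}. \tag{5.1}$$
This is a block with $\alpha=\sigma_0$. It holds $g$ Boolean variables, whose literals are the labels $\frac12(\sigma_0\pm\sigma_i)$.

If $M_0$ is skew symmetric and $M=M_0+A^TA$, then $v^TMv=\|Av\|^2$. So $M$ is positive semidefinite, and
$$\mathcal C(M)=\mathcal C(M_0)\cap\ker A. \tag{5.2}$$

**5.1 Theorem** (Embedding of a formula in a monotone problem) *Let $1<a<3/2$. Given a formula with $n'\le n$ variables and at most $n^a$ clauses of width $O(\log n)$, one can compute in polynomial time a positive semidefinite integer matrix $M$ of order at most $n'+o(n)$ with the following property. If the formula is unsatisfiable, $M$ is a P-matrix. Otherwise some principal minor of $M$ vanishes.*

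**Proof** Form the classes, groups and rules as in Theorem 4.2, but use the blocks (5.1). No rule uses two blocks of one class. Apply Theorem 2.2(b), with $R_0$ the block (5.1) for $g=1$. This appends
$$p\le c\Lambda n^{o(1)}\le n^{2a-2+o(1)}=o(n)$$
blocks of order 2.

Let $M_0$ be block diagonal, with the skew symmetric matrices $G$ on the blocks and a zero on $t$. Put $M=M_0+A^TA$. By (5.2) and Theorem 2.2(b), $\mathcal C(M)\neq\{0\}$ exactly when the formula is satisfiable. $\square$

Lemma 2.4 now gives the following.

**5.2 Corollary** (Conditional optimality of enumerating the principal minors) *Suppose that H(a) holds for some $a<3/2$, and let $\gamma<2$. Then nonvanishing of all principal minors, the P-matrix property and strong regularity cannot be tested in time $\gamma^N$, even for positive semidefinite matrices of order $N$.*

For positive semidefinite $M$ and $q=0$, the solution set of (4.1) is
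$$\{x\ge0\mid Mx\ge0,\ (M+M^T)x=0\}.$$
Local uniqueness of the origin is thus decided by one linear program; compare Kaneko's criterion [10]. Under the hypothesis of Corollary 5.2, the sufficient conditions are therefore exponentially harder to test on these problems than the property they guarantee.

A single block gives a statement that needs no hypothesis.

**5.3 Corollary** (Symmetric part of rank one) *Recognizing P-matrices is co-NP-complete even when $M+M^T$ is positive semidefinite of rank one.*

**Proof** Given positive integers $w_0,\dots,w_g$, define the row vector $A$ by $Ay=\sum_iw_i\sigma_i(y)$, and put $M=G+A^TA$. By (5.1) and (5.2), $M$ fails to be a P-matrix exactly when $\sum_i\pm w_i=0$ for some choice of signs. This is the NP-complete partition problem [8]. A nonpositive principal minor certifies failure, so the problem is in co-NP. $\square$

Finally, consider the nonlinear complementarity problem
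$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
Apart from differentiability, the sufficient conditions of [13, Section 4] depend only on the Jacobian and the index sets at the solution. For $F(x)=Mx$ they become the linear conditions treated above. Corollaries 4.3 and 5.2 therefore give our last result.

**5.4 Corollary** (Conditions for the nonlinear problem) *Let the index sets and a rational Jacobian of order $N$ be given. If H(a) holds for some $a<2$, the least base for testing the hypotheses of [13, Theorems 4.1, 4.5 and 4.8] is 2. If H(a) holds for some $a<3/2$, the same is true for [13, Corollaries 4.4, 4.6 and 4.7] and for Kojima's condition.*
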